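# Tight Bounds on the Number of Features Used in ℓ1-Regularized Stochastic Learning and Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *footprint* of an algorithm for ℓ1-regularized learning: the number of features that ever receive a nonzero weight. The losses are convex and $L$-Lipschitz in the Euclidean norm, solutions have norm at most $D$, the regularization parameter is $\lambda<L$, and the dimension is unrestricted. Let $\kappa=L^2/\lambda^2$ and $q=(\kappa+1)/(\kappa-1)$.

For $\kappa\ge4$, we show that the minimax regret of deterministic online algorithms with footprint $N$ over $T$ rounds is $\Theta\big(LD(\sqrt T+Tq^{-N})\big)$, with absolute constants. Xiao's regularized dual averaging (RDA) method attains it with a suitable threshold. In stochastic learning, the exponent of RDA remains asymptotically optimal among deterministic first-order methods when $\kappa\ln\kappa\ll N\ll\kappa^2$, even without noise. For larger $N$ the two settings separate. Arbitrarily small error is attainable if and only if $N\ge K(K+1)/2$, where $K=\lceil\kappa\rceil-1$. We also give lower bounds for randomized methods that lose a constant factor in the exponent.

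## 1 Introduction

Online algorithms with ℓ1-regularization are used when there are many candidate features and only a few should enter the model. The RDA method of Xiao [1] was designed for this purpose. It has optimal $O(\sqrt T)$ regret, and its iterates contain exact zeros. However, the nonzero pattern changes from one iterate to the next. The convergence theorem in [1] concerns the averaged weight, which can collect all of these patterns. Likewise, a system that deploys the iterates must support every feature that appears in any of them.

We say that feature $i$ is *used* once some iterate has $w_t^{(i)}\ne0$, and we call the number of used features the *footprint*. An algorithm has *budget* $N$ if its footprint never exceeds $N$. In this paper, we determine how far the footprint of RDA can be reduced, by any method, before its guarantees are lost.

Throughout, $\|\cdot\|$ is the Euclidean norm, and all losses are convex and $L$-Lipschitz on $\mathbf R^n$. The regularization term is
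$$\Psi(w)=\lambda\|w\|_1+\tfrac\sigma2\|w\|^2,\qquad 0<\lambda<L,$$
with $\sigma=0$ unless stated otherwise. We write
$$\kappa=\frac{L^2}{\lambda^2},\qquad q=\frac{L^2+\lambda^2}{L^2-\lambda^2},\qquad K=\lceil\kappa\rceil-1 .$$
We have $\ln q\ge2/\kappa$, and $\ln q\sim2/\kappa$ for large $\kappa$. A batch solution has at most $\kappa$ nonzeros, since the loss has a subgradient there whose entries are at least $\lambda$ in magnitude on the support. We consider the same two types of problems as [1].

### 1.1 Stochastic learning with a feature budget

The problem is to minimize
$$\phi(w)=\mathbf E_zf(w,z)+\lambda\|w\|_1,$$
and we assume that some minimizer satisfies $\|w^\star\|\le D$. At step $t$, a *first-order method* chooses $w_t$. It receives $f(w_t,z_t)$ and all $n$ coordinates of a subgradient $g_t$ chosen by the oracle, where $z_t$ is a fresh sample. After $T$ steps it outputs $\hat w$, and its *error* is $\mathbf E\phi(\hat w)-\phi(w^\star)$. The support of $\hat w$ counts toward the footprint. When $f$ does not depend on $z$, we call the problem *noise-free*. The footprint is then the final size of the working set in a column generation method that never discards columns.

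### 1.2 Online optimization with a feature budget

In round $t$ the algorithm chooses $w_t$ and then sees the whole loss function $f_t$. Its regret with respect to $u$ is
$$R_T(u)=\sum_{t=1}^T\big(f_t(w_t)+\Psi(w_t)\big)-\sum_{t=1}^T\big(f_t(u)+\Psi(u)\big).$$
Let $R_T$ be the maximum of $R_T(u)$ over $\|u\|\le D$ if $\sigma=0$, and over all $u$ if $\sigma>0$. The iterates may have any norm, and the algorithm may know $T$.

## 2 Dual averaging methods with a small footprint

Let $S_t=g_1+\dots+g_t$ be the sum of the observed subgradients. The RDA method starts from $w_1=0$ and sets
$$w_{t+1}=\arg\min_w\{\langle S_t,w\rangle+t\Psi(w)+\beta_th(w)\}.$$
We use the following case of [1, Theorem 1]. Suppose that $\Psi$ is closed and $\sigma$-strongly convex with $\sigma\ge0$, that $h\ge0$ is 1-strongly convex, and that both are minimized at $0$. If $\beta_t=\beta>0$ is constant, then for all $u\in\operatorname{dom}\Psi$,
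$$R_T(u)\le\beta h(u)+\frac{L^2}2\sum_{\tau=0}^{T-1}\frac1{\sigma\tau+\beta}.\tag{1}$$
In stochastic learning, the averaged weight $\bar w_T=\frac1T\sum_tw_t$ satisfies $\mathbf E\phi(\bar w_T)-\phi(u)\le\mathbf ER_T(u)/T$ for each fixed $u$. We need three instances of the method.

- *Basic RDA.* Let $h(w)=\frac12\|w\|^2$, with any positive $\beta_t$. Then $w_{t+1}^{(i)}\neq0$ exactly when $|S_t^{(i)}|>\lambda t$. With $\beta_t=L\sqrt{2t}/D$, it has $R_t\le LD\sqrt{2t}$ for all $t$ [1].

- *RDA with offset $s>0$.* Let $h(w)=\frac12\|w\|^2+(\lambda s/\beta)\|w\|_1$. Use the constant sequence $\beta=L\sqrt T/D$ if $\sigma=0$, and $\beta=\sigma$ otherwise. Then $w_{t+1}^{(i)}\ne0$ exactly when $|S_t^{(i)}|>\lambda(t+s)$. This is the sparsity enhancement of [1], except that the extra threshold on $S_t/t$ decays as $1/t$ rather than $1/\sqrt t$.

- *RDA on a working set $A$.* Let $C_A=\{w:\operatorname{supp}w\subseteq A,\ \|w\|\le D\}$, and add its indicator function to $\Psi$. For a run of $M$ steps, use $h(w)=\frac12\|w\|^2$ and $\beta=L\sqrt M/D$. By (1), the regret on $C_A$ is at most $LD\sqrt M$.

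Algorithm 1 uses the third instance for stochastic learning. Each of its steps is a soft-thresholding followed by a rescaling, and costs $O(n)$.

> **Algorithm 1** RDA with a capped working set
>
> **input:** $T\ge K+2$ and $M=\lfloor T/(K+2)\rfloor$.
>
> **initialize:** $A=\emptyset$.
>
> **for** epoch $j=1,\dots,K+1$ **do**
> 1. Start RDA afresh on $A$ and run it for $M$ steps. Let $\bar g\in\mathbf R^n$ be the average subgradient.
> 2. Let $V_j=\{i\notin A:|\bar g^{(i)}|>\lambda\}$.
> 3. If $|A\cup V_j|\le K(K+1)/2$, replace $A$ by $A\cup V_j$.
>
> **end for**
>
> **output:** the averaged weight of one more run of $M$ steps on $A$.

## 3 Regret bounds and convergence rates

We begin with the footprint of RDA. All proofs are given in Section 5, and $c>0$ denotes an absolute constant. We have not optimized the absolute constants.

**Theorem 1.** *(a) RDA with offset $s$ has footprint at most $\log_q(1+T/s)$, and*
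$$R_T\le LD(\sqrt T+s)\ \text{ if }\sigma=0,\qquad R_T\le\frac{L^2}{2\sigma}(2+\ln T+s)\ \text{ if }\sigma>0 .$$
*(b) Basic RDA has footprint at most $\log_qT+2\kappa+1$. If $\kappa\ge4$ and $n>\log_qT$, there is a noise-free problem with unique solution $0$ on which its averaged weight $\bar w_T$ has at least $\log_q(T/10^7)$ nonzeros.*

Given a budget $N$ with $q^N\ge2$, take $s=T/(q^N-1)\le2Tq^{-N}$. If $q^N<2$, always play $0$. In both cases,
$$R_T\le LD\big(\sqrt T+2Tq^{-N}\big)\quad\text{or}\quad R_T\le\frac{L^2}{2\sigma}\big(2+\ln T+2Tq^{-N}\big),\tag{2}$$
for $\sigma=0$ and $\sigma>0$ respectively. No deterministic algorithm can improve on these bounds by more than a constant factor.

**Theorem 2.** *Let $\kappa\ge4$ and $n>\log_qT$. For every deterministic online algorithm with budget $N$, there are linear losses for which*
$$R_T\ge cLD\big(\sqrt T+Tq^{-N}\big)\ \text{ if }\sigma=0,\qquad R_T\ge c\frac{L^2}\sigma\big(1+\ln T+Tq^{-N}\big)\ \text{ if }\sigma>0 .$$
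*Moreover, let $\sigma=0$ and $a\ge1$. If a deterministic algorithm guarantees $R_t\le LD\sqrt{at}$ for all $t\le T$, then its worst-case footprint exceeds $\log_q\big(T/(10^7a)\big)$.*

Under these assumptions, Theorems 1 and 2 determine the optimal footprint up to an additive $O(\kappa)$ in each of the following cases.

- *Regret $O(LD\sqrt t)$ at all times $t\le T$.* The optimal footprint is $\log_qT$, which is about $\frac\kappa2\ln T$ for large $\kappa$. Basic RDA attains it.
- *Regret $O(LD\sqrt T)$ at a known horizon.* The optimal footprint is $\frac12\log_qT$. Thus half of the features of basic RDA can be saved, and no more.
- *Regret $O((L^2/\sigma)\ln T)$ under mixed $\ell_1/\ell_2^2$-regularization.* The optimal footprint is $\log_q(T/\ln T)$.

For stochastic learning, (2) gives error at most $LD(1/\sqrt T+2q^{-N})$. The next theorem shows that the second term is present even for one fixed function and any number of exact subgradients.

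**Theorem 3.** *Let $2\sqrt N+8<\kappa$ and $n\ge(\sqrt N+1)^2$. For every $T$ and every deterministic first-order method with budget $N$, there is a noise-free problem on which the error is at least*
$$\frac{\lambda D}\kappa\Big(1-\frac{2\sqrt N+8}\kappa\Big)^{\sqrt N}.$$

Suppose that $\kappa\to\infty$, $N/(\kappa\ln\kappa)\to\infty$ and $N/\kappa^2\to0$. Then the best worst-case error of deterministic methods, with $T$ unrestricted, is $LD\,q^{-(1+o(1))N}$, and RDA with offset attains this exponent.

By Theorem 2, every fixed budget leads to linear regret in the online setting. In stochastic learning, a finite budget is enough, and we can identify it exactly.

**Theorem 4.** *Let $\kappa>1$.*

*(a) Algorithm 1 has budget $K(K+1)/2$, and its error is at most*
$$\Big(2+\sqrt{8\ln(K+1)}\Big)\frac{LD}{\sqrt{\lfloor T/(K+2)\rfloor}} .$$
*(b) If $N<K(K+1)/2\le n$, there is an $\varepsilon>0$, independent of $T$, such that every first-order method with budget $N$, deterministic or randomized, has error at least $\varepsilon$ on some noise-free problem.*

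Thus a solution has at most $\kappa$ nonzeros, but approaching its value requires using about $\kappa^2/2$ features in the worst case. Finally, the exponential lower bounds survive randomization, with a larger constant in the exponent.

**Theorem 5.** *(a) Let $\kappa\ge4$ and $n\ge2N+\kappa$. Suppose that a randomized online algorithm has expected footprint at most $N$ on every loss sequence. Then on some fixed sequence, $\mathbf ER_T\ge cLD(\sqrt T+Tq^{-18N})$.*

*(b) Let $\kappa\ge5$ and $N\le\kappa^2/100$, and let $n$ be sufficiently large in terms of $\kappa$. For every $T$, every randomized first-order method with budget $N$ has error at least $\lambda Dq^{-7N}/12$ on some noise-free problem.*

We do not determine the exact exponents for randomized methods, or the best dependence on $K$ of the error in Theorem 4(a).

## 4 Related work

The RDA method extends Nesterov's dual averaging [2], and is an alternative to truncated gradient [3] and forward-backward splitting [4]. Lee and Wright [5] show that it identifies the optimal support with high probability under smoothness and nondegeneracy conditions. That result concerns late iterates on a fixed regular problem, whereas we count the features of the whole run in the worst case.

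The tradeoffs between accuracy and sparsity in [6, 7] concern a single vector. They do not give our lower bounds, since our problems have exact solutions with at most $\kappa$ nonzeros. The lower bounds for sparse optima in [8] count oracle calls, and online sparse regression [9] limits the features observed in each round.

The closest online work that we know is [10], which counts the distinct experts to which a learner subscribes. With at least $T$ experts, it shows that an adaptive adversary forces $\Omega(T)$ subscriptions. Our adversary also stops rewarding a coordinate once it is used. In our setting, however, a new feature must first make up the penalty $\lambda t$ accumulated so far, using gradients of bounded norm. This makes the footprint logarithmic in $T$ and determines the base $q$. The terms $\sqrt T$ and $\ln T$ in Theorem 2 are classical (see, e.g., [11]). The dependence on $N$ is the new part.

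Adding violated coordinates, as in Algorithm 1, is the standard working-set strategy (see, e.g., [12]). Its analysis starts from Clarkson's observation [13] that each set of violated constraints contains a member of an optimal basis. In the noise-free case, that observation gives a budget of about $\kappa^2$. Lemma 3 below sharpens it to the exact value. Theorems 3 and 4(b) use the resisting oracle technique of Nemirovsky and Yudin [14].

## 5 Proofs

### 5.1 Upper bounds in Theorem 1

Let $s\ge0$, where $s=0$ stands for basic RDA. After adding $g_t$, we *mark*, one at a time, each unmarked coordinate with $|S_t^{(i)}|>\lambda(t+s)$. Every used feature gets marked. Let $r$ be the norm of $S_t$ on the unmarked coordinates, and define
$$d=L(t+s)-r .$$
Initially $d=Ls$, and always $d\le L(T+s)$. Adding a subgradient does not decrease $d$.

Marking a coordinate replaces $r$ by some $r'$ with $r'^2+\lambda^2(t+s)^2\le r^2$. Since $1+(q-1)^2\kappa=q^2$, the Cauchy–Schwarz inequality gives
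$$r'+(q-1)L(t+s)=r'+(q-1)\sqrt\kappa\cdot\lambda(t+s)\le qr .$$
Equivalently, $L(t+s)-r'\ge q\,(L(t+s)-r)$. So each mark multiplies $d$ by at least $q$, and for $s>0$ there are at most $\log_q(1+T/s)$ marks.

For $s=0$, each mark also increases $d$ by $r-r'\ge\lambda^2t^2/(2Lt)\ge L/(2\kappa)$. After $\lceil2\kappa\rceil$ marks we have $d\ge L$, and at most $\log_qT$ more can follow.

For the regret, let $u$ attain $R_T$. Comparing $u$ with $0$ gives $\lambda\|u\|_1\le L\|u\|-\frac\sigma2\|u\|^2$. This is at most $LD$ if $\sigma=0$, and at most $L^2/(2\sigma)$ if $\sigma>0$. In the latter case, strong convexity also gives $\|u\|\le L/\sigma$. Now apply (1) with $\beta h(u)=\frac\beta2\|u\|^2+s\lambda\|u\|_1$. ∎

### 5.2 Theorem 2 and the example in Theorem 1(b)

The adversary builds up many features at once, with geometrically decreasing strengths, so that they cross the threshold $\lambda t$ one after another.

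Assume $\kappa\ge4$, so that $q\le5/3$ and $q-1\le8/(3\kappa)$. Fix $a\ge1$ and let $b=10^4a$. Put $t_{-1}=e_{-1}=0$, and for $j\ge0$ define
$$e_j=bq^{3j/4},\qquad t_j=qt_{j-1}+qe_j-e_{j-1}.\tag{3}$$
Then $t_jq^{-j}=qb+b(q-q^{-3/4})\sum_{l=1}^jq^{-l/4}$. The second term is at most $b\sum_{l=-3}^3q^{l/4}<8b$. Hence
$$bq^j\le t_j\le10bq^j .\tag{4}$$

Let $J$ be the largest index with $t_J\le T$. Then $J<n$, and we use coordinates $0,\dots,J$. (If $J=-1$, all losses are zero and Lemma 1 is trivial.) Let $\zeta$ be the piecewise linear function with $\zeta(0)=0$ and $\zeta(t_j)=\lambda q^j(t_j+e_j)$. By (3), its slope on $(t_{j-1},t_j)$ is $\lambda q^j(1+1/q)$. Define a curve $Z$ by
$$Z^{(i)}(t)=q^{-i}\zeta(\min\{t,t_i\}),\qquad i=0,\dots,J .$$
On $(t_{j-1},t_j)$ only the coordinates $i\ge j$ move. The speed of $Z$ is therefore at most
$$\frac{\lambda(1+1/q)}{\sqrt{1-q^{-2}}}=\lambda\sqrt{\frac{q+1}{q-1}}=L .$$

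The loss in round $t$ is $\langle g_t,\cdot\rangle$. Here $g_t$ is $Z(t-1)-Z(t)$, with its entries set to zero on all features used by $w_1,\dots,w_t$. For a deterministic algorithm this defines a fixed sequence. We have $\|g_t\|\le L$ and $\langle g_t,w_t\rangle=0$.

On features not used through round $t$, we have $-S_t=Z(t)$. Let $x_t$ be the vector with entries $(Z^{(i)}(t)-\lambda t)_+$ on these features and zeros elsewhere.

**Lemma 1.** *If $\|x_t\|\le L\sqrt{at}$ for all $t\le T$, then the footprint $N$ satisfies $T<10^7aq^N$.*

*Proof.* Let $U\subseteq\{0,\dots,J\}$ be the set of features that are never used, and fix $j\le J$. The hypothesis at time $\lfloor t_j\rfloor$, the speed bound and (4) give
$$\sum_{i\in U}\big(Z^{(i)}(t_j)-\lambda t_j\big)_+^2\le\big(L\sqrt{at_j}+L\big)^2\le40L^2abq^j .\tag{5}$$
Let $m_j=\kappa q^{-j/4}/60$, and let $I_j$ be the set of integers in $[j,j+m_j]$. For $i\in I_j$ with $i\le J$,
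$$Z^{(i)}(t_j)-\lambda t_j=\lambda\big((t_j+e_j)q^{j-i}-t_j\big)\ge\lambda\big(e_j-m_j(q-1)\cdot11bq^j\big)\ge\lambda e_j/2 .$$
Together with (5), this yields
$$|U\cap I_j|\le160\kappa\frac abq^{-j/2}=0.96\,m_jq^{-j/4}\le\sum_{i\in I_j}q^{-i/4}.$$
The last step uses $|I_j|>m_j$ and $q^{-m_j/4}\ge e^{-1/90}>0.96$.

Cover $\{0,\dots,J\}$ by consecutive disjoint sets of the form $I_j$. Summing gives $|U|\le\sum_{i\ge0}q^{-i/4}\le1+4/\ln q$. Thus $N\ge J-4/\ln q$, and
$$T<t_{J+1}\le10bq^{J+1}\le10^5\cdot\tfrac53e^4aq^N<10^7aq^N .\qquad∎$$

*Proof of Theorem 2.* The regularized loss of the algorithm is nonnegative in each of these rounds. For $x_t\ne0$, let $u=Dx_t/\|x_t\|$ if $\sigma=0$, and $u=x_t/(\sigma t)$ if $\sigma>0$. The total loss of $u$ through round $t$ is $-\langle x_t,u\rangle+\frac{\sigma t}2\|u\|^2$. So in the two cases,
$$R_t(u)\ge D\|x_t\|\qquad\text{or}\qquad R_t(u)\ge\|x_t\|^2/(2\sigma t).\tag{6}$$
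The last claim of the theorem follows from (6) and Lemma 1.

Now let the budget be $N$, and suppose that $a:=10^{-7}Tq^{-N}\ge1$. By Lemma 1, some round $t$ has $\|x_t\|>L\sqrt{at}$. Since $\|x_t\|\le Lt$, we have $t>a$. Then (6) gives $R_t(u)>LDa$ or $R_t(u)>L^2a/(2\sigma)$.

Replace all later losses by $\langle g,\cdot\rangle$, where $g=-\lambda\operatorname{sign}(u)-\sigma u$. We have $|g^{(i)}|\le Z^{(i)}(t)/t$, so $\|g\|\le L$. Since $-g\in\partial\Psi(u)$, the point $u$ minimizes every later regularized loss, and $R_T(u)\ge R_t(u)$. This gives the term $Tq^{-N}$. If $a<1$, that term is absorbed by the other terms, which we prove next. It suffices to obtain each term on a separate sequence.

Use losses $-(\lambda+(L-\lambda)\xi_t)w^{(1)}$ on a single coordinate, and recall that $L-\lambda\ge L/2$.

For $\sigma=0$, let the $\xi_t$ be independent random signs. Any algorithm, even a randomized one, has nonnegative expected loss. By Khintchine's inequality,
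$$\mathbf ER_T\ge(L-\lambda)D\,\mathbf E\Big(\sum_t\xi_t\Big)_+\ge LD\sqrt T/6 .\tag{7}$$

For $\sigma>0$, draw $p$ uniformly from $[0,1]$, and let the $\xi_t$ be independent Bernoulli($p$) variables. Compare with $u^{(1)}=(L-\lambda)p/\sigma$. Round $t$ contributes at least $\frac\sigma2\mathbf E(w_t^{(1)}-u^{(1)})^2$ to the expected regret. The expected posterior variance of $p$ after $t-1$ observations is $1/(6(t+1))$. Summing over $t$ gives $\mathbf ER_T\ge c(L^2/\sigma)(1+\ln T)$. ∎

*The example in Theorem 1(b).* Run the adversary with $a=1$ against basic RDA. A feature not used through round $t$ has $Z^{(i)}(t-1)\le\lambda(t-1)$, so $\|x_t\|\le L$. By Lemma 1, the footprint exceeds $\log_q(T/10^7)$.

All $g_t$ are nonpositive, so all $w_t$ are nonnegative, and $\bar w_T$ is nonzero on every used feature. Also $\langle g_\tau,w_t\rangle\le0=\langle g_t,w_t\rangle$ for all $\tau$ and $t$. Hence $g_t$ is a subgradient at $w_t$ of the single function $f(w)=\max\{0,\max_\tau\langle g_\tau,w\rangle\}$. The unique minimizer of $f+\lambda\|\cdot\|_1$ is $0$. ∎

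### 5.3 Theorems 3 and 4(b)

List the features in the order of their first use, breaking ties by index. A *rule* assigns a vector $y_m\ge0$ with $\|y_m\|\le L$ to each list of length $m\le N$. We require that when a feature joins the list, its entry is set to $0$ or $\lambda$ and never changes again.

**Lemma 2.** *Let $0<\epsilon\le1$. Suppose that for every list of length $m\le N$ there is a probability vector $\pi$ with $\langle y_l,\pi\rangle\ge(1+\epsilon)\lambda$ for $l=0,\dots,m$. Then every deterministic first-order method with budget $N$ has error at least $\epsilon\lambda D/2$ on some noise-free problem.*

*Proof.* Let
$$F_m(w)=\max\{-\lambda D,\,-\langle y_0,w\rangle,\dots,-\langle y_m,w\rangle\}.$$
Given a query $w$, first add its new features to the list. If the list then has length $m$, return $F_m(w)$ and the gradient of the first maximal piece. At the end, add the new features of $\hat w$, and let $f$ be the resulting function $F_m$.

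Vectors created after a query agree with the then current $y_m$ on the support of that query. So all the answers are correct for $f$, under the same tie-breaking convention.

Since $f\ge-\lambda D$ and $f(0)=0$, the function $\phi$ has a minimizer, and $\|w^\star\|\le\|w^\star\|_1\le D$. The last vector $y_m$ has entries in $[0,\lambda]$ on the support of $\hat w$, so $\phi(\hat w)\ge0$. On the other hand, $\phi(D\pi/2)\le-\epsilon\lambda D/2$. ∎

Both of our rules use disjoint groups of features $B_0,B_1,\dots$ with more than $N$ features in total. The *stage* is the least $j$ such that $B_j$ still contains an unused feature. A newly used feature gets the entry $\lambda$ if it is the last unused member of the group of the current stage, and gets $0$ otherwise. Features outside the groups always have entry $0$. It remains to specify the entries of unused features in the groups.

Given a list, let $0=j_1<\dots<j_p$ be the stages that occur. For $k<p$, let $r_k$ be the feature whose use ends stage $j_k$. Let $r_p$ be an unused feature of $B_{j_p}$. In every vector $y_l$ of stage $j_k$, the features $r_1,\dots,r_{k-1}$ have entry $\lambda$, and $r_k,\dots,r_p$ are unused. We take $\pi$ to be supported on these features, with mass $\pi_k$ on $r_k$.

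*Proof of Theorem 3.* Let $G=\lfloor\sqrt N\rfloor+1$, $\delta=1/G$ and $\alpha=1-2(G+3)/\kappa\in(0,1)$. Take $G$ groups of size $G$. At stage $j$, give each unused feature of $B_i$ the entry $(1+\delta)(1+\alpha)\alpha^{i-j}\lambda$. Fewer than $G$ used features have entry $\lambda$, so
$$\frac{\|y_l\|^2}{\lambda^2}\le G+G(1+\delta)^2\frac{1+\alpha}{1-\alpha}\le\frac{2G(1+\delta)^2}{1-\alpha}\le\frac{2(G+3)}{1-\alpha}=\kappa .$$

Put $\theta_k=\alpha^{j_k}$, $\theta_{p+1}=0$ and $\pi_k=\theta_k-\theta_{k+1}$. These masses sum to 1, and $(1+\alpha)\theta_i\ge\theta_i+\theta_{i+1}$. For a vector of stage $j_k$, we therefore have
$$\frac{\langle y_l,\pi\rangle}\lambda\ge1-\theta_k+\frac{1+\delta}{\theta_k}\sum_{i=k}^p(\theta_i^2-\theta_{i+1}^2)=1+\delta\theta_k .$$
Lemma 2 applies with $\epsilon=\alpha^{G-1}/G$. The stated bound follows from $G-1\le\sqrt N$ and $2G<\kappa$. ∎

*Proof of Theorem 4(b).* Take groups $B_0,\dots,B_{K-1}$ with $|B_j|=K-j$. They contain $K(K+1)/2>N$ features. Since $K<\kappa$, there is an $\eta\in(0,1/4]$ with $(1+4\eta)^2K\le\kappa$. At stage $j$, give the unused features of $B_j$ the entry $(1+4\eta)\lambda$, and all other unused features the entry $0$. There are at most $j+(K-j)=K$ nonzero entries, so $\|y_l\|\le L$.

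Let $\pi_k$ be proportional to $\eta^{k-1}$, so that $\pi_k\ge(1-\eta)\eta^{K-1}$. For a vector of stage $j_k$,
$$\frac{\langle y_l,\pi\rangle}\lambda-1=4\eta\pi_k-\sum_{i>k}\pi_i\ge\Big(4\eta-\frac\eta{1-\eta}\Big)\pi_k\ge2\eta^K .$$
By Lemma 2, every deterministic method has error at least $\lambda D\eta^K$ on some problem.

That problem and its oracle are determined by the list, so they belong to a fixed family of at most $(n+1)^N$ instances. A randomized method is a mixture of deterministic ones. Averaging over the family proves the claim with $\varepsilon=\lambda D\eta^K(n+1)^{-N}$. ∎

### 5.4 Theorem 4(a)

**Lemma 3.** *Let $u\in\mathbf R^n$, and let $y_1,\dots,y_j$ be nonnegative vectors of norm at most $L$. Suppose that the sets $V_l=\{i:y_l^{(i)}>\lambda\}$ are pairwise disjoint, and that*
$$\sum_i|u^{(i)}|\,(y_l^{(i)}-\lambda)>0,\qquad l=1,\dots,j.\tag{8}$$
*Then $j\le K$ and $|V_1\cup\dots\cup V_j|\le K(K+1)/2$.*

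*Proof.* Number the coordinates so that $|u^{(1)}|\ge|u^{(2)}|\ge\cdots$. By summation by parts, (8) implies that $\sum_{i\le p}(y_l^{(i)}-\lambda)>0$ for some $p$. Let $p_l$ be the least such $p$. Then $p_l\in V_l$, so the numbers $p_l$ are distinct.

By the Cauchy–Schwarz inequality, $\sum_{i\le p_l}(y_l^{(i)})^2>\lambda^2p_l$. Each member of $V_l$ beyond $p_l$ adds more than $\lambda^2$ to $\|y_l\|^2$. Since $K$ is the largest integer below $\kappa$,
$$p_l+|\{i\in V_l:i>p_l\}|\le K .$$
Thus the $p_l$ are distinct elements of $\{1,\dots,K\}$, and $j\le K$. The union of the $V_l$ has at most $K$ elements inside $\{1,\dots,K\}$, and at most $\sum_l(K-p_l)\le K(K-1)/2$ outside it. ∎

*Proof of Theorem 4(a).* The budget is enforced by step 3. Let $u=w^\star$. For epoch $j$, with working set $A$ and average subgradient $\bar g$, define
$$y_j^{(i)}=\min\{|\bar g^{(i)}|,\lambda\}\ \text{ for }i\in A,\qquad y_j^{(i)}=|\bar g^{(i)}|\ \text{ for }i\notin A .$$
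Then $\|y_j\|\le L$, and the set $V_j$ of the algorithm is that of Lemma 3. Call the epoch *bad* if $y_j$ satisfies (8), and *good* otherwise.

Suppose that epochs $1,\dots,j$ are all bad. If $V_1,\dots,V_{j-1}$ were all added, then $V_1,\dots,V_j$ are disjoint, and Lemma 3 shows that $V_j$ is added too. By induction this holds for every such $j$, and the lemma gives $j\le K$. Hence one of the $K+1$ epochs is good.

Consider a good epoch. Let $v^{(i)}=-\operatorname{sign}(\bar g^{(i)})|u^{(i)}|$ if $i\in A$ and $|\bar g^{(i)}|>\lambda$, and $v^{(i)}=0$ otherwise. Then $v\in C_A$, and
$$\langle\bar g,v\rangle+\lambda\|v\|_1-\langle\bar g,u\rangle-\lambda\|u\|_1\le\sum_i|u^{(i)}|(y_j^{(i)}-\lambda)\le0 .$$
Apply (1) to the linearized losses and the point $v$. By the last display, the same bound holds with respect to $u$. By convexity, the regret of this epoch with respect to $u$ is at most $LD\sqrt M$.

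For each step $t$, let $X_t=f(w_t,z_t)-f(u,z_t)$. Let $\Xi_j$ be the average of $\mathbf E[X_t\mid\text{past}]-X_t$ over epoch $j$. The working sets are nested, so the final set $A$ satisfies
$$\min_{C_A}\phi-\phi(u)\le\frac{LD}{\sqrt M}+\max_{j\le K+1}\Xi_j .$$
Since $|X_t|\le2LD$, Hoeffding's lemma shows that each $\Xi_j$ is sub-Gaussian with variance parameter $4L^2D^2/M$. Thus $\mathbf E\max_j\Xi_j\le LD\sqrt{8\ln(K+1)/M}$. The final run adds at most $LD/\sqrt M$ in expectation. ∎

### 5.5 Theorem 5

*(a)* Let $G=\lfloor\kappa/4\rfloor\ge\kappa/8$, $P=\lfloor2N/G\rfloor+1$ and $\ell=\lfloor T/9^P\rfloor$. Then $9^P\le9q^{18N}$. In view of (7), it suffices to show that $\mathbf ER_T\ge LD\ell/12$ when $\ell\ge1$.

Take disjoint groups $B_1,\dots,B_P$ of size $G$, and let $\omega=D/\sqrt G$. Phase $j$ lasts $\ell_j=9^{j-1}\ell$ rounds and has the loss
$$-2\lambda\sum_{i\in B_j}\min\{w^{(i)},\omega\}.$$
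Let $Y_j$ be the number of features of $B_j$ used by the end of phase $j$. Since $\sum_j\mathbf EY_j\le N$, some $k$ has $\mathbf EY_k\le G/2$. Replace all losses after phase $k$ by $-\lambda\sum_{i\in B_k}w^{(i)}$. This does not change $Y_k$.

The regularized loss of the algorithm is at least $-\lambda\omega Y_j$ per round in phase $j\le k$, and is nonnegative afterwards. The vector equal to $\omega$ on $B_k$ and zero elsewhere has total loss $\lambda\omega G(\sum_{j<k}\ell_j-\ell_k)$. Since $\sum_{j<k}\ell_j\le\ell_k/8$,
$$\mathbf ER_T\ge\lambda\omega G\Big(\frac{\ell_k}2-2\sum_{j<k}\ell_j\Big)\ge\frac{\lambda D\sqrt G\,\ell}4\ge\frac{LD\ell}{12}.$$

*(b)* Let $G=\lfloor\kappa/5\rfloor\ge\kappa/10$ and $P=\lfloor2N/G\rfloor+1$, so that $P-1\le20N/\kappa\le\kappa/5$. Draw disjoint groups $B_1,\dots,B_P$ of size $G$ uniformly at random, and draw $r_j$ uniformly from $B_j$. Let $f=\max\{-\lambda D,H_1,\dots,H_P\}$, where
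$$H_j(w)=-\lambda\sum_{l<j}w^{(r_l)}-2\lambda w^{(r_j)}-2\lambda\sum_{i\in B_j\setminus\{r_j\}}\min\{w^{(i)},0\}.$$
The oracle uses the first maximal piece, and takes the slope $-2\lambda$ at the kinks $w^{(i)}=0$. The function $f$ is convex, and it is $L$-Lipschitz because $P-1+4G\le\kappa$. As in Lemma 2, $\|w^\star\|\le D$.

The vector with entries $D2^{-j-1}$ at the $r_j$ and zeros elsewhere has $\phi=-\lambda D2^{-P-1}$. If $\hat w^{(r_P)}=0$, then $\phi(\hat w)\ge H_P(\hat w)+\lambda\|\hat w\|_1\ge0$. It remains to bound the probability that $r_P$ is used.

Consider a simulated run in which new features are processed one at a time. Stage $j$ begins by drawing $B_j$ and $r_j$, and ends when $r_j$ is used. Queries in stage $j$ are answered from $\max\{-\lambda D,H_1,\dots,H_j\}$. Groups that are not reached are drawn at the end.

The probability that some group contains an already used feature when it is drawn is at most $PGN/(n-PG)$. This is at most $1/6$ for large $n$. Outside this event, $H_l\le H_j$ for all $l>j$ at every query of stage $j$, so the simulated run is the true run.

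The answers in stage $j$ do not depend on which unused member of $B_j$ is $r_j$. Consider the order in which the method tries the members of $B_j$, completed arbitrarily if the method stops. Given the earlier stages, the position of $r_j$ in this order is uniform on $\{1,\dots,G\}$. The sum of the $P$ positions is therefore symmetric about $P(G+1)/2>N$, and it is at most $N$ with probability at most $1/2$.

Hence $r_P$ is unused with probability at least $1/3$. The error, averaged over the random problem, is at least
$$\tfrac13\lambda D2^{-P-1}\ge\tfrac1{12}\lambda D2^{-20N/\kappa}\ge\tfrac1{12}\lambda Dq^{-7N}.\qquad∎$$

## References

[1] L. Xiao. Dual averaging method for regularized stochastic learning and online optimization. *NIPS*, 2009. Longer version in *Journal of Machine Learning Research*, 11, 2010.

[2] Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120, 2009.

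[3] J. Langford, L. Li, and T. Zhang. Sparse online learning via truncated gradient. *Journal of Machine Learning Research*, 10, 2009.

[4] J. Duchi and Y. Singer. Efficient online and batch learning using forward backward splitting. *Journal of Machine Learning Research*, 10, 2009.

[5] S. Lee and S. J. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *Journal of Machine Learning Research*, 13, 2012.

[6] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20, 2010.

[7] M. Jaggi. Convex optimization without projection steps. arXiv:1108.1170, 2011.

[8] A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 58, 2012.

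[9] D. Foster, S. Kale, and H. Karloff. Online sparse linear regression. *COLT*, 2016.

[10] A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

[11] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

[12] T. B. Johnson and C. Guestrin. Blitz: A principled meta-algorithm for scaling sparse optimization. *ICML*, 2015.

[13] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[14] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
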